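# CLASSIFICATION OF LINEAR COMPLEMENTARITY PROBLEMS WITH FINITELY MANY HIDDEN ROW TYPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A factorization $MZ_1=Z_2$ with $Z_1$ nonsingular turns a linear complementarity problem into a system in which each unknown is the maximum or the minimum of two affine functions. We fix any finite set $\Gamma$ of rational coefficient patterns for these equations. The constants are arbitrary, and the arguments are arbitrary strictly substochastic combinations of the unknowns. It is shown that the resulting problem is solvable in polynomial time, or polynomially equivalent to simple stochastic games, or PPAD-complete, or NP-complete. Explicit conditions on $\Gamma$ determine the case. The polynomial cases form four families, which include the problems with $M=Z_2Z_1^{-1}$ for a K-matrix $Z_1$ and a Z-matrix $Z_2$, and those with a strictly row dominant positive diagonal. Some NP-complete cases have a least solution whenever they have a solution. The same construction shows that satisfiability of max-closed semilinear constraints is NP-complete.

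## 1. INTRODUCTION

Given an $n$-by-$n$ matrix $M$ and a vector $q$, the linear complementarity problem asks for an $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0. \tag{1}$$

Mangasarian [14] solved (1) by one linear program for a long list of matrices. Much of that list comes from a factorization $MZ_1=Z_2$ into Z-matrices, which Cottle and Pang [7] explained by means of least elements. If $Z_1$ is nonsingular, then $x=Z_1v+q^1$ and $q^2=q+Mq^1$ transform (1) into

$$\min\{Z_1v+q^1,\ Z_2v+q^2\}=0, \tag{2}$$

a problem of the vertical kind that goes back to [6]. The structure that makes the problem easy is hidden in $M$ but visible in the rows of $(Z_1,Z_2)$. We ask which other kinds of rows are easy, and which kinds can be used together.

Every equation of (2) can be written so that $v_i$ is the maximum, or the minimum, of two affine functions. A *type* is a triple $(\sigma,a,b)$ with $\sigma\in\{\max,\min\}$ and $a,b\in\mathbb Q^k$. We also denote it by the function $g(u)=\sigma\{a^Tu,b^Tu\}$. For a fixed finite set $\Gamma$ of types, an instance of LCP$(\Gamma)$ is a system

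$$v_i=F_i(v):=\sigma\{a^TP^iv+c_i,\ b^TP^iv+d_i\},\qquad i=1,\dots,n. \tag{3}$$

Each row has its own type in $\Gamma$, its own rational constants $c_i,d_i$, and its own nonnegative rational $k$-by-$n$ matrix $P^i$ with row sums less than one. The task is to find a solution or report that there is none. The bound on the row sums is a normalization, comparable to the condition $\rho(X)<1$ in [14]. For example, the type $\max\{0,2u\}$ already yields all Z-matrices.

The main result, Theorem 1, determines the complexity of LCP$(\Gamma)$ for every finite $\Gamma$, in the manner of Schaefer's theorem for Boolean constraints [18]. Only four answers occur: polynomial time, equivalence with simple stochastic games, PPAD-completeness and NP-completeness. We do not claim that these levels are distinct.

Individual cases were known. Besides [7,14] there are least-element methods for problems with upper bounds [15], and formulations of stochastic games as P-matrix problems [11]. The closest classifications are that of Chatterjee, Luo, Saona and Svoboda [3], who study min-max linear equations under combinations of four particular conditions, and that of Sumita, Kakimura and Makino [19], who bound the number of variables in a row. The algorithms for sufficient matrices in [8] depend on a handicap number and address a different restriction.

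Section 2 contains definitions and preliminary lemmas. Section 3 states and proves the classification. Section 4 gives consequences, among them the NP-completeness of max-closed semilinear constraints, whose complexity was left open in [2], and collects special cases in Table 1. Section 5 gives two examples.

We write $e$ for a vector of ones, $\|a\|=\sum_j|a_j|$, and $\rho$ for the spectral radius. A Z-matrix has nonpositive off-diagonal entries, and a K-matrix is a Z-matrix with a nonnegative inverse. For an instance of (3), $L$ is its binary length, $\gamma\in[\frac12,1)$ bounds the row sums of all $P^i$, and $C\ge1$ bounds all $|c_i|,|d_i|$. Implied constants may depend on $\Gamma$. We use polynomial-time linear programming and the following results.

- For $\Gamma=\{\max\{u_1,u_2\},\min\{u_1,u_2\}\}$, system (3) gives the values of a discounted turn-based stochastic game. Solving it is polynomially equivalent to solving simple stochastic games [1]. We call such a system a *game*.
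- Finding a symmetric equilibrium of a symmetric bimatrix game is PPAD-hard [5], [16, Theorem 2.4].
- Finding an exact fixed point of a self-map of a rational box, built from rational affine operations, max and min, is in PPAD [10].
- It is NP-complete to decide whether positive integers $w_1,\dots,w_m$ have a *partition*, that is, signs $\epsilon_j$ with $\sum\epsilon_jw_j=0$ [13].

## 2. PRELIMINARIES

The vectors $a,b$ are the *pieces* of a type. The type is *linear* if $a=b$, and *crossing* if $a-b$ has both a positive and a negative entry. It is *tight* if $a\ne b$, $\|a\|=\|b\|=1$ and $\|a+b\|=2$. In a tight type $a_jb_j\ge0$ for all $j$.

For $0\le t\le1$ let $W_t=[t-1,t]$. Let $\varphi_+(t)$ and $\varphi_-(t)$ be the largest values of $g(u)$ and of $-g(u)$ over $g\in\Gamma$ and $u\in W_t^k$. These are continuous piecewise linear functions with rational data. We call $\Gamma$

- *dominant* if every piece has norm at most one;
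- *ordered* if every piece is nonnegative, and either $g(-e)\ge-1$ for all $g\in\Gamma$ or $g(e)\le1$ for all $g\in\Gamma$;
- *confined* if for every $\theta>1$ there is a $t\in(0,1)$ with $\varphi_+(t)\le\theta t$ and $\varphi_-(t)\le\theta(1-t)$, so that every $g$ maps $W_t^k$ into $\theta W_t$.

Replacing $v$ by $-v$ exchanges max with min and preserves these properties. For ordered $\Gamma$ we therefore always assume $g(-e)\ge-1$. Every piece of a min type then has norm at most one, and so does at least one piece of each max type.

**Lemma 1** (a) A dominant set is confined. Each of its instances has a unique solution, which can be recovered in polynomial time from an approximation with error $2^{-\mathrm{poly}(L)}$.

(b) A confined set with nonnegative pieces is dominant.

**Proof** (a) Take $t=\frac12$. The map $F$ is a $\gamma$-contraction in the maximum norm. Its fixed point solves a nonsingular linear system formed from the data, so it has polynomial length and can be recovered by continued fractions.

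(b) Evaluate max types at $te$ and min types at $(t-1)e$. Every piece then has norm at most $\theta$, for every $\theta>1$. □

**Lemma 2** Let $F$ be continuous and nondecreasing, with

$$F(-Te)\ge-(\gamma T+C)e\qquad\text{for all }T\ge0, \tag{4}$$

as is the case when $\Gamma$ is ordered. For $T\ge C/(1-\gamma)$, the iterates of $F$ from $-Te$ increase and lie below every $v$ with $v\ge F(v)$. If such a $v$ exists, they converge to the least one, $v^*$, and $v^*=F(v^*)$.

**Proof** If $v\ge F(v)$ has least entry $-T'<0$, then (4) gives $T'\le\gamma T'+C$. Hence $v\ge-Te$. Also $F(-Te)\ge-Te$. The rest follows from monotonicity and continuity. □

We next describe how instances will be built. A *signal* is an expression $p^Tv+c$ with $p\ge0$ and $e^Tp\le1$. A *mixture* of signals is a combination with nonnegative weights of sum at most one, plus a constant. It is again a signal. If $u_1,\dots,u_k$ are signals and $0<\lambda<1$, then

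$$v_i=\sigma\{\lambda a^Tu+c,\ \lambda b^Tu+d\}$$

is a permitted row, with *discount* $\lambda$. A *circuit* is an acyclic list of such rows whose output is a mixture. Three observations will be used.

1. If the inputs stay in a bounded range, we can *select* either piece of a row by giving the other piece a sufficiently remote constant.
2. Multiplying all constants by $R>0$ changes the computed function $\psi(u)$ into $R\psi(u/R)$, which has the same Lipschitz constant.
3. If $h(y,y')=\sigma\{py+(\alpha-p)y',\ p'y+(\alpha-p')y'\}$ with $p>p'$, then

$$\tfrac12\big(h(y,y')+h(y',y)\big)=\tfrac{\alpha}{2}(y+y')\pm\tfrac{p-p'}{2}|y-y'|, \tag{5}$$

with the plus sign for max and the minus sign for min.

**Lemma 3** Additional equations $v_i=\lambda u$, with $u$ a signal and $0\le\lambda<1$, can be eliminated in polynomial time, leaving an equivalent instance of LCP$(\Gamma)$.

**Proof** Together they read $v_J=P_{JJ}v_J+P_{JJ'}v_{J'}+c$, with row sums less than one. Thus $v_J=Qv_{J'}+c'$ with $Q\ge0$ and $Qe\le e$. Substitution into the other rows preserves the form (3). □

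The last lemma uses repeated folding, a device familiar from the theory of deep networks [20].

**Lemma 4** Given positive integers $w_1,\dots,w_m$, put $N=1+\sum w_j$, $N_j=2^{m-j}N$ and $N_j'=N_j+w_j$. For real $x$ define

$$s_0=s_0'=x,\qquad s_j=|s_{j-1}|-N_j,\qquad s_j'=|s_{j-1}'|-N_j',\qquad D(x)=|s_m|+|s_m'|.$$

The even function $D$ has a zero if and only if the $w_j$ have a partition.

**Proof** Each $N_j$ exceeds the sum of its successors. By backward induction, $s_m=0$ exactly when $x$ is a signed sum $\sum\epsilon_jN_j$. The same holds for the $N_j'$. If $\sum\epsilon_jN_j=\sum\epsilon_j'N_j'$, then $\sum\epsilon_j'w_j$ is a multiple of $N$ of modulus less than $N$, and so is zero. Conversely, a partition gives such an equality with $\epsilon=\epsilon'$. □

## 3. PRINCIPAL RESULTS

**Theorem 1** Let $\Gamma$ be a finite set of types.

(i) LCP$(\Gamma)$ is solvable in polynomial time in each of the following cases.

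- (a) Every type is linear.
- (b) $\Gamma$ is ordered, and all crossing types have the same $\sigma$.
- (c) $\Gamma$ is dominant and has no tight type.
- (d) $\Gamma$ is dominant, every piece of norm one is nonnegative, and all tight types have the same $\sigma$.

Suppose that none of (a)–(d) holds.

(ii) If $\Gamma$ is dominant, LCP$(\Gamma)$ is polynomially equivalent to solving simple stochastic games.

(iii) If $\Gamma$ is confined but not dominant, every instance is solvable and LCP$(\Gamma)$ is PPAD-complete.

(iv) If $\Gamma$ is not confined, deciding solvability is NP-complete.

**Proof of (i)(a) and (i)(b)** Case (a) is a linear system. In case (b) we compute the vector $v^*$ of Lemma 2, or show that it does not exist. The two affine functions in a noncrossing row can be named $A_j,B_j$ so that $\ell_j=B_j-A_j$ is nondecreasing. If $\ell_j$ is constant, we regard the row as affine.

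*First suppose that no min type is crossing.* Let $F^B\ge F$ be the convex map that uses $B_j$ in each min row. It agrees with $F$ on the downward closed polyhedron

$$\Omega=\{u:\ell_j(u)\le0\text{ for all min rows }j\}.$$

By linear programming, find the least $t\ge0$ for which some $u\in\Omega$ satisfies $u\ge F^B(u)-te$. The program is feasible, since a sufficiently negative vector lies in $\Omega$. For this $t$, find the least $u$ satisfying $u\ge F^B(u)-te$, by minimizing $e^Tu$. Then $u\in\Omega$ and, by Lemma 2,

$$u=F^B(u)-te.$$

The iterates of Lemma 2 that increase to $u$ stay in $\Omega$, so they are iterates of $F-te$. Therefore $u\le v^*$ if $v^*$ exists.

If $t=0$, then $u=v^*$. If $\ell_j(u)=0$ for some $j$, we have found a row with

$$\ell_j(v^*)\ge0\quad\text{if }v^*\text{ exists.} \tag{6}$$

Otherwise $t>0$ and $u$ is interior to $\Omega$. Consider the nonnegative matrices $G$ obtained by taking, in each row of $F^B$, the linear part of an affine function that is active at $u$. The system

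$$y\ge0,\qquad y\ge Gy+e\quad\text{for all these }G \tag{7}$$

is infeasible, since a solution would let us pass to $(u+\epsilon y,\ t-\epsilon)$.

System (7) is feasible exactly when every $G$ has $\rho(G)<1$. Necessity is immediate. For sufficiency take $y=(I-G)^{-1}e$, with $G$ chosen to maximize $e^Ty$. Exchanging a violated row would increase $e^Ty$, so $y$ satisfies (7).

There are at most $3n$ distinct inequalities in (7). Fixing the rows one at a time, while keeping (7) infeasible, therefore finds in polynomial time a $G$ with $\rho(G)\ge1$. By the Perron–Frobenius theorem, another linear program finds $y\ge0$, $y\ne0$, with $Gy\ge y$. Whenever $s\ge0$ and $u+sy\in\Omega$,

$$F(u+sy)\ge F^B(u)+sGy\ge u+sy+te.$$

For these $s$, the inequality $u+sy\le v^*$ thus implies $u+sy+te\le v^*$. By continuity in $s$, the ray stays below $v^*$ for as long as it stays in $\Omega$. If it never leaves $\Omega$, there is no solution. Otherwise its exit point supplies a row satisfying (6).

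Replace a row satisfying (6) by $A_j$. This increases $F$ and keeps $v^*$ a fixed point, so it changes neither the existence nor the value of $v^*$. The number of min rows has fallen by one, and we repeat.

*Now suppose that no max type is crossing.* We maintain a vector $v$ with $v\le F(v)$, and with $v\le v^*$ if $v^*$ exists. Start from $-Te$. Let $J$ be the set of max rows with $\ell_j(v)\ge0$. Let $F^J\le F$ use $B_j$ in those rows and $A_j$ in the other max rows. Then

$$H(y)=F^J(v+y)-v$$

is concave and nondecreasing, and $H(0)\ge0$. We find its least nonnegative fixed point by a linear program, as in strategy iteration [12].

Each $H_i$ is a minimum of affine functions with nonnegative coefficients and constants. Hence the support of $H(y)$ depends only on that of $y\ge0$. The supports of the increasing sequence $H^r(0)$ stabilize by $r=n$, at an easily computed set $S$. Consider

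$$\text{maximize }e^Ty\quad\text{subject to}\quad 0\le y\le H(y),\quad y_i=0\ (i\notin S). \tag{8}$$

All the $H^r(0)$ are feasible, and they are bounded by $v^*-v$ if $v^*$ exists. If they diverge, (8) is unbounded and there is no solution.

Suppose that they converge to $y^*$. For feasible $y$, take the largest $s\le1$ with $sy\le y^*$. If $s<1$, concavity of $H^n$ gives

$$y^*\ge H^n(sy)\ge sy+(1-s)H^n(0).$$

The right side exceeds $sy$ on $S$, contradicting the choice of $s$. Thus $y^*$ is the unique solution of (8).

Replace $v$ by $v+y^*$, which preserves both properties of $v$. Either $J$ grows, or the new $v$ is a fixed point. So there are at most $n+1$ rounds. Each round multiplies a common denominator of $v$ by a determinant formed from the input, so the numbers keep polynomial length. □

**Proof of (i)(c)** We follow a path defined by the smoothing function of Chen and Mangasarian [4], and reach its beginning from an auxiliary path, as is customary for interior methods [17].

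Put $\delta=1-\gamma$ and $\Lambda=\log(2/\delta)$. Choose $\kappa\in(0,1]$ with $\|a+b\|\le2(1-\kappa)$ for every nonlinear type. Write a row of such a type as $m_i(v)\pm|z_i(v)|$, where $m_i$ is the mean of its two affine functions and $z_i$ is half their difference. Define $F^\mu$ by replacing $|z|$ with

$$h(z,\mu)=\mu\log\big(2\cosh(z/\mu)\big),$$

and put $s_i=z_i(v)/\mu$ and $\omega_i=\delta+\operatorname{sech}^2s_i$. Rows of linear type are left unchanged, with $\omega_i=\delta$. Call $v$ *$\epsilon$-centered* if

$$|v_i-F_i^\mu(v)|\le\epsilon\mu\omega_i\qquad\text{for all }i.$$

For $|t|\le1$, convexity of the norm shows that the gradient of $m_i+tz_i$ has norm at most $\gamma(1-\kappa(1-|t|))$. Taking $t=\pm\tanh s_i$, we see that the rows of the Jacobian $\mathcal J$ of $F^\mu$ satisfy

$$1-\|\mathcal J_i\|\ge\kappa\omega_i/4. \tag{9}$$

At an $\epsilon$-centered point, let $\Delta$ solve the Newton equation $(I-\mathcal J)\Delta=F^\mu(v)-v$. Applying (9) at a largest entry of $|\Delta|$ gives $\|\Delta\|_\infty\le4\epsilon\mu/\kappa$.

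The gradient of $z_i$ has norm at most one. Also $h_{zz}=\mu^{-1}\operatorname{sech}^2s$, and $\log\operatorname{sech}^2s$ is 2-Lipschitz. By Taylor's theorem, $v+\Delta$ is $O(\epsilon^2)$-centered. Fix a constant $\epsilon$ so small that $v+\Delta$ is $\epsilon/8$-centered.

For changes of $\mu$ we have

$$0\le h_\mu=\log(2\cosh s)-s\tanh s\le(1+2|s|)\exp(-2|s|),\qquad |\mu\,\partial_\mu\omega|\le8|s|\exp(-2|s|).$$

Both bounds are $O(\Lambda\omega)$. For $|s|\le\Lambda$ this follows from $\exp(-2|s|)\le\operatorname{sech}^2s$. For $|s|>\Lambda$ it follows from $(1+|s|)\exp(-2|s|)\le\delta$.

Consequently, for a small constant $\eta>0$, an $\epsilon/8$-centered point remains $\epsilon$-centered after all three of these changes:

- multiplying $\mu$ by a factor within $1\pm\eta/\Lambda$;
- changing each entry of $v$ by at most $\eta\delta\mu$;
- changing each constant $c_i,d_i$ by at most $\eta\delta\mu$.

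We can therefore double or halve $\mu$ in $O(\Lambda)$ Newton steps. The second change allows rounding, and $\|(I-\mathcal J)^{-1}\|_\infty\le1/\delta$. Polynomial precision thus suffices while $|\log\mu|$ is polynomially bounded.

Begin with auxiliary constants for which $F(0)=0$ and every $z_i(0)=1$. The origin is $\epsilon$-centered for a value of $\mu$ of order $1/\Lambda$. Increase $\mu$ until $\eta\delta\mu\ge C+2$, restore the true constants, and then decrease $\mu$. At a centered point $\|v-F(v)\|_\infty=O(\mu)$, so the distance to the solution is $O(\mu/\delta)$. Lemma 1 completes the algorithm. □

**Proof of (i)(d)** We may assume that all tight types are max types. Let $\theta<1$ bound the norms of the pieces that have norm less than one. Given $\hat v$, evaluate all those pieces at $\hat v$, so that they become constants. The remaining system is dominant and ordered, and it has no crossing min type. Case (b) computes its unique solution $\Phi(\hat v)$.

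For two such solutions $v,v'$,

$$\|v-v'\|_\infty\le\max\{\gamma\|v-v'\|_\infty,\ \theta\|\hat v-\hat v'\|_\infty\}.$$

So $\Phi$ is a $\theta$-contraction, with $\theta$ depending only on $\Gamma$. Its fixed point solves (3). Polynomially many rounded iterations, followed by Lemma 1, find it. □

**Proof of (ii)** Write each linear form in (3) as $A^+v-A^-v$, where the nonnegative rows $A^\pm$ have total sum at most $\gamma$. Replace it by $A^+v+A^-v'$. Give $v_i'$ the corresponding equation with max and min exchanged, $v$ and $v'$ exchanged, and the constants negated. The result is a game. Its unique solution is $(v,-v)$, where $v$ solves (3).

For the converse we approximate max and min on $[-R,R]^2$ within $\epsilon$, by circuits of size polynomial in $\log(R/\epsilon)$. Since $\Gamma$ is dominant, every circuit is nonexpansive in the maximum norm, and errors at most add. We may therefore design the circuits with discount one, and afterwards use a discount exponentially close to one.

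Suppose that a piece of norm one has negative entries of total modulus $\nu>0$. Select it, and feed $y$ to its positive entries and $u$ to its negative entries. This computes $(1-\nu)y-\nu u$. Iterating from $y=0$ gives $-u$ with geometrically decreasing error. So negation is available in this case.

Since (c) fails, there is a tight type, say a max type. If it has negative entries, negation is available, and we negate the corresponding inputs. We may thus take $a,b$ to be distinct probability vectors. Feed $y$ to the positions where $a_j>b_j$, and $y'$ to the others. By (5) we obtain

$$G(y,y')=\tfrac12(y+y')+\tfrac{\eta}{2}|y-y'|,\qquad 0<\eta\le1.$$

Put $w_j^0=y$ for integers $j>0$ and $w_j^0=y'$ for $j\le0$, and let

$$w_j^{r+1}=G(w_{j-1}^r,w_{j+1}^r).$$

Each sequence $w^r$ is monotone in $j$. Hence $w_0^r$ is the expectation of $w^0$ after $r$ steps of a walk that moves toward the larger value with probability $(1+\eta)/2$. Hoeffding's inequality gives

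$$|w_0^r-\max\{y,y'\}|\le\exp(-\eta^2r/2)\,|y-y'|.$$

This uses $O(r^2)$ copies of $G$. Since (d) fails, either negation or a tight min type is available. So min can be approximated as well.

Given a game with contraction factor $\gamma$, choose $R$ to bound the arguments of its maxima and minima at its solution. Substitute the circuits, and close the equations by Lemma 3 with discount exponentially close to one. The resulting map is a $\gamma$-contraction that moves the solution of the game by $O(\epsilon)$. Its fixed point is within $O(\epsilon/(1-\gamma))$ of that solution, and Lemma 1 applies. □

**Proof of (iii)** Take $\theta=(1+\gamma)/(2\gamma)$. Since $\varphi_\pm$ are fixed rational piecewise linear functions, a $t$ as in the definition of confinement can be found in polynomial time. If

$$T(1-\theta\gamma)\min\{t,1-t\}\ge C,$$

then $F$ maps $TW_t^n$ into itself. This proves solvability and membership in PPAD.

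By Lemma 1(b), some piece has a negative entry. Selecting it computes a negative multiple of $u$ on $[-1,1]$. Some type has $a_j\ne b_j$, and using only its $j$th input computes $su+s'|u|$ with $s'\ne0$. Mixing and composing these functions gives circuits $V^\pm$ equal to $\pm\kappa|u|$ on $[-1,1]$, for a constant $\kappa>0$. Rescale them so that they are correct on $[-R,R]$. Neither $\kappa$ nor their Lipschitz bound $\Lambda$ depends on $R$.

We also need an amplifier. Choose a piece $a$ and a discount $\lambda$ with $\lambda\|a\|>1$. Given signals $y$ and $-y$ in a bounded range, select $a$ and match the inputs to its signs. This gives $\lambda\|a\|y$, and exchanging the two inputs gives its negative. Repetition and a final mixture produce a fixed circuit $A_0$ with $A_0(u)=4u$ on $[-1,1]$.

Let $1/\theta$ be the largest discount in $A_0$. Take the interval $W$ given by confinement for this $\theta$, and let $|\cdot|_W$ be its gauge. Induction along the circuit gives $|A_0(u)|_W\le|u|_W+O(1)$ for all real $u$. So the iterates of $A=A_0/2$ satisfy

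$$A^r(u)=2^ru\quad\text{if }2^r|u|\le1,\qquad\qquad |A^r(u)|\le C_1(2^{-r}|u|+1)\quad\text{for all }u, \tag{10}$$

with a constant $C_1$.

Let $H$ be the cost matrix of a symmetric bimatrix game, shifted so that all its entries are at least one. Choose an integer $K$ exceeding its row sums, and put $P=(H-I)/K$. Choose $r$ with $2^r\ge\max\{2K/\kappa,\ C_1\Lambda\}$, and define the circuit

$$\psi(u)=A^r\Big(\frac{K}{\kappa2^r}\big(V^+(u-1/K)+V^-(u)\big)\Big).$$

By (10), $\psi(u)=K(|u-1/K|-|u|)$ for $|u|\le R-1$, and $|\psi(u)|\le|u|+C_1+1$ for all $u$. Impose the equations

$$x_i=\tfrac12\psi\big((Px)_i\big)+\tfrac12.$$

Every solution has $\|x\|_\infty\le C_1+2$. With $R\ge C_1+3$ the exact formula for $\psi$ therefore applies. It gives $0\le x\le e$, and then

$$x=\max\{0,\ e-(H-I)x\}.$$

Thus $x$ solves (1) with $M=H$ and $q=-e$. In particular $x\ne0$, and $x/e^Tx$ is a symmetric equilibrium. □

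**Proof of (iv)** For membership in NP, guess the active affine function in each row and solve a linear program. For hardness, let $w_1,\dots,w_m$ be an instance of the partition problem.

*Suppose first that $\Gamma$ is not ordered.* We construct two things:

- a circuit $\psi$ without constants that has slope greater than one on one of the two half-lines;
- a subsystem that returns a negative multiple of its input on any prescribed bounded range.

If all pieces are nonnegative, there are types with $g(e)>1$ and $g'(-e)<-1$. Iterate each of $u\mapsto g(\lambda ue)$ and $u\mapsto g'(\lambda ue)$, with $\lambda$ close to one, and average the results. This gives a $\psi$ with both slopes greater than two. The equation $v=\frac12\psi(v)+\frac14(u+R)$ has a unique solution, which is a decreasing affine function of $u\ge-R$. Removing its constant term gives the required subsystem.

If some piece has a negative entry, selecting it gives the subsystem. To obtain $\psi$, take a $\theta>1$ for which confinement fails. The open sets

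$$U_+=\{t:\varphi_+(t)>\theta t\},\qquad U_-=\{t:\varphi_-(t)>\theta(1-t)\}$$

cover $(0,1)$. If $U_+$ alone covers it, then $\varphi_+(1)\ge\theta$. So $g(p)>1$ for some type and some rational $p\in[0,1]^k$, and $\psi(u)=g(\lambda up)$ will do. The case of $U_-$ is symmetric.

Otherwise, by connectedness, the two sets share a rational $t\in(0,1)$. A negative entry in a max type produces a positive value from the input $-1$. A negative entry in a min type produces a negative value from the input $1$. At one of these two inputs we therefore have values of both signs, and by mixtures every rational value in some multiple of $W_t$. Since $t\in U_+\cap U_-$, a further layer of rows enlarges that multiple by a fixed factor greater than one. Eventually we obtain twice the input, which gives $\psi$.

Since (a) fails, some circuit without constants has two distinct slopes. Mixing in a little of it if necessary, we may assume that $\psi$ does too. For a suitable $\lambda<1$, the function $v-\lambda\psi(v)$ then has slopes of opposite signs. Its range is a half-line $E$ ending at zero, and each nonzero point of $E$ is attained exactly twice.

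Fix a nonzero $c\in E$ and impose $v_j=\lambda\psi(v_j)+c$ for $j=1,\dots,m$. The $v_j$ independently take two values, whose midpoint we call $\bar v$. Form the signal

$$u=\sum_jw_j(v_j-\bar v)\Big/\sum_jw_j$$

and a negative multiple $u'$ of it. Finally impose

$$y=\lambda\psi(y)+\tfrac{1-\lambda}{2}u,\qquad y'=\lambda\psi(y')+\tfrac{1-\lambda}{2}u'.$$

These equations are solvable exactly when $u,u'\in E$, that is, when $u=0$. The whole system is solvable if and only if there is a partition.

*Suppose now that $\Gamma$ is ordered.* By Lemma 2, a solvable instance has a least solution, so independent binary choices are of no use. We instead hide the function $D$ of Lemma 4 in a perturbation of the identity. A related idea appears in [9] for monotone functions given by unrestricted Boolean circuits. Here every individual row must be monotone.

Since (b) fails, there are crossing types with both values of $\sigma$. In each of them choose $j,l$ with $a_j>b_j$ and $a_l<b_l$. Feed $\lambda_1y$ and $\lambda_2y'$ to these positions and zero to the others, where $\lambda_1,\lambda_2\in(0,1)$ satisfy

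$$\lambda_1(a_j-b_j)=\lambda_2(b_l-a_l).$$

Apply (5), and mix the results with $(y+y')/2$. For a small constant $\eta>0$ we obtain, on all of $\mathbb R^2$,

$$G_\pm(y,y')=\tfrac14(y+y')\pm\tfrac{\eta}{2}|y-y'|.$$

Starting from $y_0^+=x$ and $y_0^-=0$, put

$$y_j^\pm=G_\pm(y_{j-1}^+,y_{j-1}^-)\mp\tfrac12\eta^jN_j.$$

Induction gives $y_j^\pm=\frac12(2^{-j}x\pm\eta^js_j)$. Apply $G_+$ once more, do the same with the $N_j'$, and average the two outputs. The result is

$$Y(x)=2^{-m-2}\big(x+\epsilon D(x)\big),\qquad\epsilon=\tfrac12(2\eta)^{m+1}.$$

Since $\Gamma$ is not dominant, some piece has norm greater than one, and it must belong to a max type $g$. With a discount $\lambda_0$ close to one, $A(y)=g(\lambda_0ye)$ is nondecreasing and satisfies $A(y)\ge\beta y$ for a constant $\beta>1$, with equality for $y\ge0$. Choose $r=O(m)$ so that $\lambda=2^{m+2}\beta^{-r}<1$, and impose

$$x=\lambda A^r(Y(x)).$$

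Any solution has $x\ge x+\epsilon D(x)$, so $D(x)=0$. Conversely, a nonnegative zero of $D$ is a solution. Lemma 4 completes the proof. □

**Remark 1** The hard instances are ordinary problems (1). It suffices to choose one affine function in each row so that the resulting $Z_1$ is nonsingular.

- For confined $\Gamma$, the map $v-F(v)$ is onto by the first paragraph of the proof of (iii). So one of its finitely many linear parts is nonsingular.
- For ordered $\Gamma$, choose pieces of norm at most one.
- The remaining instances are block triangular, and the slopes around their loops differ from one.

## 4. EXTENSIONS AND SPECIAL CASES

The last construction also applies to inequalities. Bodirsky and Mamino [2] studied semilinear constraints preserved by the componentwise maximum. They placed the translation invariant case in NP ∩ coNP and left the general case open.

**Corollary 1** It is NP-complete to decide whether a finite system of constraints of the forms

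$$x\ge1,\qquad x\ge-1,\qquad x\ge y+z,\qquad x\ge\min\{y,z\}$$

has a real solution. Consequently satisfiability is NP-complete for a fixed finite set of max-closed semilinear relations.

**Proof** Membership in NP follows by guessing the minima. For hardness, start from $(p_0,r_0)=(x,0)$ and put

$$p_j=\max\{p_{j-1},r_{j-1}\}-N_j,\qquad r_j=\min\{p_{j-1},r_{j-1}\}+N_j. \tag{11}$$

Then $p_j+r_j=x$ and $p_j-r_j=2s_j(x/2)$. With a second chain for the $N_j'$,

$$\max\{p_m,r_m\}+\max\{p_m',r_m'\}=x+D(x/2).$$

Require $x$ to be at least this quantity. All the operations are nondecreasing, so each defining equation can be replaced by a lower bound without affecting solvability. The constraint $x\ge y$ is $x\ge\min\{y,y\}$, a maximum needs two such constraints, and integer constants are built from $\pm1$ by doubling and addition. Now apply Lemma 4.

The four relations are preserved by the componentwise minimum. Negating all variables makes them max-closed. □

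The next corollary shows that no class in this framework with unique solutions can be harder than stochastic games.

**Corollary 2** Every instance of LCP$(\Gamma)$ has exactly one solution if and only if $\Gamma$ is dominant. In that case LCP$(\Gamma)$ reduces in polynomial time to simple stochastic games.

**Proof** For dominant $\Gamma$, use Lemma 1 and the first paragraph of the proof of (ii). Otherwise some circuit equals $su$ near zero, with $s>1$. If all pieces are nonnegative, select one of norm greater than one. If not, use the amplifier $A_0$ from the proof of (iii), whose construction did not need confinement. Closing this circuit with discount $1/s$ gives an interval of solutions. □

Table 1 lists some special cases.

**TABLE 1**

| Types in $\Gamma$ | Description | Complexity |
|---|---|---|
| $\max\{0,2u\}$ | $M$ a Z-matrix | polynomial, (b) |
| $\max\{u_1,2u_2\}$ | $M=Z_2Z_1^{-1}$, $Z_1$ a K-matrix, $Z_2$ a Z-matrix | polynomial, (b) |
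| $\max\{0,u\}$, $-u$ | includes strictly row dominant positive diagonals | polynomial, (c) |
| $\max\{u_1,2u_2\}$, $\min\{0,u\}$ | the second line, with upper bounds | polynomial, (b) |
| max and min of $u_1$, $(u_2-u_1)/2$ | pieces of norm one with a sign conflict | polynomial, (c) |
| $\max\{u_1,u_2\}$, $\min\{u_1,u_2/2\}$ | one of the minimizer's moves is damped | polynomial, (d) |
| $\max\{u_1,-u_2\}$ | a single tight type | equivalent to games |
| $\max\{0,-2u\}$ | $M=I+2X$, $X\ge0$, $Xe<e$ | PPAD-complete |
| $\max\{u_1,2u_2\}$, $\min\{u_1,u_2/2\}$ | a least solution exists whenever a solution does | NP-complete |

The first three lines recover classes from [14]. For the first, write (1) as $v=\max\{0,(I-\eta M)v-\eta q\}$ with $\eta>0$ small. For the second, scale the columns of both factors so that $Z_1e>0$, and use $I-\eta Z_1$ and $I-\eta Z_2$. For the third, divide each row by its diagonal entry and introduce variables $v_j'=-\lambda v_j$ with $\lambda$ close to one.

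## 5. NUMERICAL EXAMPLES

**Example 1** Fix rationals $t\le s$, and consider (2) with

$$Z_1=I-sX,\qquad Z_2=I-tY,$$

where $X,Y$ range over the nonnegative matrices with row sums less than one. This is the single type $g(u)=\max\{su_1,tu_2\}$. Theorem 1 gives the following.

| Parameters | Complexity |
|---|---|
| $0\le t\le1$ | polynomial |
| $-1\le t<0$ and $s\le1$, except $(s,t)=(\pm1,-1)$ | polynomial |
| $(s,t)=(\pm1,-1)$ | equivalent to games |
| $t<-1$ and $1/t\le s\le1$ | PPAD-complete |
| all other values | NP-complete |

The first line is ordered. The next two are dominant, and only the third is tight. In the fourth, $g$ preserves the interval $[-1,-t]$, so the type is confined. In the last line the type is not ordered, and either $s>1$, or $s<0$ and $st>1$. Evaluating $g$ at multiples of $e$ then shows that it is not confined.

In particular, for $M=(I+rY)(I-X)^{-1}$ with $r$ a fixed rational, problem (1) is polynomial for $r<1$, equivalent to simple stochastic games for $r=1$, and PPAD-complete for $r>1$. The factors are Z-matrices for all $X,Y$ only when $r\le0$.

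**Example 2** Take $w=(1,1)$ in Corollary 1. Then $(N_1,N_2)=(6,3)$ and $(N_1',N_2')=(7,4)$. At $x=6$ the two chains (11) are

$$(6,0)\to(0,6)\to(3,3),\qquad (6,0)\to(-1,7)\to(3,3).$$

The final constraint $x\ge3+3$ holds, corresponding to the partition $1-1=0$.

For $w=(1,2)$, the zeros of $s_2$ are $\pm4,\pm12$ and those of $s_2'$ are $\pm3,\pm15$. These sets are disjoint, so the system is infeasible.
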